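# A HIDDEN ENDPOINT CONDITION FOR LIPSCHITZ CONVEX-VALUED TYPE-ONE DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The type-one condition is used in iterative methods for multi-valued mappings as a substitute for the endpoint condition $Sp=\{p\}$. We ask which values it allows at the fixed points. For a locally Lipschitz type-one demicontractive-type mapping with closed, bounded and convex values in a real Hilbert space, we prove that $Sp-p$ lies in the tangent cone of the fixed point set at each fixed point $p$. In particular, a unique fixed point is an endpoint. We characterize the restrictions of such mappings to their fixed point sets and obtain sharp bounds for their values. In finite dimensions, upper semicontinuity can replace the Lipschitz condition. In infinite dimensions, no weaker modulus of continuity can. As an application, we show that, for locally Lipschitz convex-valued mappings, the same tangency is necessary if a nearest-point viscosity method is to solve every consistent common variational inequality and fixed point problem.

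**2020 Mathematics Subject Classification:** 47H04, 47H09, 47H10, 47J25.

**Keywords:** Type-one mapping, demicontractive-type mapping, endpoint, tangent cone, viscosity method.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $CB(C)$ for the nonempty closed bounded subsets of $C$, $CBC(C)$ for the convex ones among them, and $\mathcal H$ for the Hausdorff metric. For $S:C\to CB(C)$, put
$$F(S)=\{p\in C:p\in Sp\},\qquad P_Sx=\{u\in Sx:\|x-u\|=d(x,Sx)\}.$$
When $Sx$ is convex, $P_Sx$ has exactly one element, with which we identify it. A point $p$ with $Sp=\{p\}$ is an *endpoint*, and $S$ satisfies the *endpoint condition* if all its fixed points are endpoints. The terms Lipschitz, nonexpansive and contraction refer to the metric $\mathcal H$.

We call $S$

(i) *of type-one* [9] if $\|u-v\|\le\mathcal H(Sx,Sy)$ for all $x,y\in C$, $u\in P_Sx$ and $v\in P_Sy$;

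(ii) *demicontractive-type* [8] with constant $k\in[0,1)$ if $F(S)\ne\emptyset$ and
$$\mathcal H^2(Sx,Sp)\le\|x-p\|^2+k\,d^2(x,Sx),\qquad x\in C,\ p\in F(S),$$
and *quasi-nonexpansive* if this holds with $k=0$;

(iii) *$\lambda$-hybrid* (see [13]) if, for all $x,y\in C$,
$$(1+\lambda)\mathcal H^2(Sx,Sy)\le(1-\lambda)\|x-y\|^2+\lambda d^2(y,Sx)+\lambda d^2(x,Sy).$$

Convergence proofs for these mappings need to bound the distance from a chosen point of $Sx$ to a fixed point $p$. The endpoint condition provides such a bound, but it makes $S$ single-valued at the very points one is looking for.

In 2009, Shahzad and Zegeye [18] avoided this condition by choosing nearest points and assuming that $P_S$ is nonexpansive. In 2016, Isiogugu, Pillay and Osilike [9] used the type-one condition for the same purpose.

In 2022, Olona and Narain [13] proposed a viscosity method for finitely many type-one demicontractive-type mappings and finitely many variational inequalities. For one problem of each kind and a constant weight $\beta$, their method reads
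$$\begin{cases}w_n=\gamma_ng(x_n)+(1-\gamma_n)x_n,\\ u_n=\beta w_n+(1-\beta)z_n,\quad z_n\in P_Sw_n,\\ x_{n+1}=P_C(I-\mu f)u_n,\end{cases}\tag{1.1}$$
where $g$ is a contraction and $f$ is inverse strongly monotone. They describe the type-one condition as weaker than the endpoint condition.

This leads to the question of the present paper: *how much weaker is it, and which sets can a type-one demicontractive-type mapping take as values at its fixed points?* For convex values, the answer is governed by the *tangency condition*
$$Sp\subset p+T_{F(S)}(p),\tag{1.2}$$
where $T_F(p)$ is the tangent cone of $F$ at $p$. This is the weak inwardness condition, familiar as a hypothesis on the domain in existence theorems [5]. Here it appears as a conclusion about the fixed point set. For $F(S)=\{p\}$, it is exactly the endpoint condition.

The closest earlier work known to us is due to Saint Raymond. He showed in [15] that a convex-valued contraction of a Hilbert space with a unique fixed point is single-valued at that point. He later showed that known properties of the fixed point sets of contractions generally fail for nonexpansive mappings [16], although some survive in finite dimensions or on compact domains [17]. The related condition $S(F(S))=F(S)$ was studied by Anisiu [1]. Our main theorem allows any Lipschitz constant and any dimension, needs no compactness, and does not require the fixed point to be unique.

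For mappings with closed, bounded and convex values, we prove the following.

(i) A locally Lipschitz type-one demicontractive-type mapping satisfies (1.2) at every fixed point. Tangency and an isometry condition together characterize the restrictions of such mappings of $H$ to their fixed point sets. When $F(S)$ is bounded, this gives bounds on the values that are sharp for every choice of $F(S)$ (Theorems 3.1, 3.3 and 3.4).

(ii) The Lipschitz hypothesis can be dropped in dimension one, and replaced by upper semicontinuity in finite dimensions. It cannot be dropped in dimension two or more. In infinite dimensions, it cannot be replaced by any weaker modulus of continuity (Theorems 3.5 and 3.7).

(iii) A type-one $\lambda$-hybrid mapping with $\lambda>0$ satisfies the full endpoint condition (Proposition 3.6).

(iv) For locally Lipschitz mappings, any hypothesis that makes (1.1) converge to a solution for all consistent data implies (1.2) (Section 4).

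## 2. Preliminaries

We write $B(x,r)$ for a closed ball and $[x,y]$ for a segment. Let $F\subset H$ be nonempty, closed and convex. The metric projection $P_Fx$ is the unique $y\in F$ with
$$\langle x-y,z-y\rangle\le0\quad\text{for all }z\in F.\tag{2.1}$$
The tangent and normal cones at $p\in F$ are
$$T_F(p)=\overline{\bigcup_{s>0}s^{-1}(F-p)},\qquad N_F(p)=\{\xi:\langle\xi,y-p\rangle\le0\text{ for all }y\in F\}.$$
Thus $\langle\xi,h\rangle\le0$ for $\xi\in N_F(p)$ and $h\in T_F(p)$, and
$$\liminf_{s\downarrow0}\frac{d(p+sh,F)}{s}=0\ \Longrightarrow\ h\in T_F(p).\tag{2.2}$$

For $A\in CBC(H)$, let $\sigma_A(\xi)=\sup_{a\in A}\langle a,\xi\rangle$. Then $A\subset A'$ if and only if $\sigma_A\le\sigma_{A'}$, and
$$\mathcal H(A,A')=\sup_{\|\xi\|=1}|\sigma_A(\xi)-\sigma_{A'}(\xi)|.\tag{2.3}$$
In particular, $\mathcal H(A,A+h)=\|h\|$.

We say that $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Sx$. A mapping $f:H\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle fx-fy,x-y\rangle\ge\alpha\|fx-fy\|^2$ for all $x,y$. We put
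$$VI(C,f)=\{x\in C:\langle fx,y-x\rangle\ge0\text{ for all }y\in C\}.$$

**Lemma 2.1.** ([6, 7]) *Let $D$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every mapping $D\to2^D$ with closed graph and nonempty convex values has a fixed point.*

**Lemma 2.2.** ([4]) *Let $U:C\to C$ be nonexpansive with $F(U)\neq\emptyset$, and let $u\in C$. For $\gamma\in(0,1)$, the equation $x_\gamma=\gamma u+(1-\gamma)Ux_\gamma$ has a unique solution, and $x_\gamma\to P_{F(U)}u$ as $\gamma\downarrow0$.*

**Lemma 2.3.** ([3]) *The unit sphere of an infinite-dimensional normed space is a Lipschitz retract of the closed unit ball.*

**Lemma 2.4.** ([14]) *Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. Suppose that $\limsup_jb_{n_j}\le0$ for every subsequence with $\liminf_j(a_{n_j+1}-a_{n_j})\ge0$. Then $a_n\to0$.*

**Lemma 2.5.** (see [2]) *Let $f$ be $\alpha$-inverse strongly monotone, $0<\mu<2\alpha$ and $V=P_C(I-\mu f)$. Then $F(V)=VI(C,f)$ is closed and convex, $I-V$ is demiclosed at zero, and there is $\nu>0$ such that*
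$$\|Vu-z\|^2\le\|u-z\|^2-\nu\|u-Vu\|^2,\qquad u\in H,\ z\in F(V).$$

For $k\in[0,1)$, we say that $S:C\to CBC(C)$ satisfies *condition $(D_k)$* if $F(S)\ne\emptyset$ and
$$\|P_Sx-p\|^2\le\|x-p\|^2+k\,d^2(x,Sx),\qquad x\in C,\ p\in F(S).$$
This holds for every type-one demicontractive-type mapping with constant $k$. It holds with $k=0$ if $P_S$ is nonexpansive and $F(S)\neq\emptyset$.

The next lemma shows that, under $(D_k)$, a point lying between a fixed point and its own image is itself fixed.

**Lemma 2.6.** *Let $S:C\to CBC(C)$ satisfy $(D_k)$. Then $F(S)$ is closed and convex, and*
$$\frac{1-k}{2}\,d(x,Sx)\le\|(1-s)p+sz-x\|\tag{2.4}$$
*for all $x\in C$, $p\in F(S)$, $z\in Sx$ and $s\in[0,1]$.*

*Proof.* Put $w=P_Sx-x$, so that $\|w\|=d(x,Sx)$. Expanding $(D_k)$ and applying (2.1) to $Sx$ give, respectively,
$$\langle w,p-x\rangle\ge\frac{1-k}2\|w\|^2,\qquad\langle w,z-x\rangle\ge\|w\|^2.\tag{2.5}$$
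A convex combination of these inequalities, followed by the Cauchy–Schwarz inequality, proves (2.4).

The case $s=0$ gives $\frac{1-k}2d(x,Sx)\le d(x,F(S))$, so $F(S)$ is closed. If $x$ is a convex combination of two fixed points, the corresponding combination of the first inequality in (2.5) gives $w=0$. Hence $F(S)$ is convex. □

**Lemma 2.7.** *Let $S:C\to CBC(C)$ be a type-one demicontractive-type mapping with constant $k$, and put $\kappa=(1+k)/(1-k)$. Let $p,y\in F(S)$, $q\in Sp$ and $p_s=p+s(q-p)$. Then*
$$\mathcal H(Sp,Sy)=\|p-y\|,\tag{2.6}$$
$$\mathcal H(Sx,Sp)\le\kappa\|x-p\|,\qquad x\in C,\tag{2.7}$$
$$d(p_s,Sp_s)\le\frac{2\kappa}{1-k}\,s^2\|q-p\|,\qquad 0\le s\le1.\tag{2.8}$$

*Proof.* Since $P_Sp=p$ and $P_Sy=y$, the two hypotheses on $S$ give the two inequalities in (2.6).

By (2.4), $d(x,Sx)\le2\|x-p\|/(1-k)$. Since $1+4k/(1-k)^2=\kappa^2$, the demicontractive-type inequality gives (2.7).

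Finally, apply (2.4) with $x=p_s$ and $z=P_{Sp_s}q$. Its right side is $s\,d(q,Sp_s)$, which is at most $\kappa s^2\|q-p\|$ by (2.7). □

## 3. Main Results

We first prove the tangency theorem and describe the possible values at fixed points. We then determine how far the Lipschitz hypothesis can be relaxed.

**Theorem 3.1.** *Let $S:C\to CBC(C)$ be a type-one demicontractive-type mapping or, more generally, let $S$ satisfy $(D_k)$ for some $k\in[0,1)$. Let $p\in F(S)$, and suppose that $S$ is Lipschitz on a neighbourhood of $p$ in $C$. Then*
$$Sp\subset p+T_{F(S)}(p).$$

*Proof.* Let $S$ be $L$-Lipschitz on $C\cap B(p,\delta)$. Fix $q\in Sp$ and put $\rho=\|q-p\|$. Take any $s\in(0,1)$ with $sL\le1/2$ and $2s\rho\le\delta$.

We apply Nadler's iteration [12] to the mapping $(1-s)p+sS$. Define points of $C$ by
$$x_0=p,\quad z_0=q,\quad x_{n+1}=(1-s)p+sz_n,\quad z_{n+1}=P_{Sx_{n+1}}z_n.$$
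We claim that $\|x_{n+1}-x_n\|\le2^{-n}s\rho$. This is clear for $n=0$. If it holds up to the index $n$, then $x_n,x_{n+1}\in B(p,\delta)$. Since $z_n\in Sx_n$,
$$\|z_{n+1}-z_n\|\le\mathcal H(Sx_n,Sx_{n+1})\le2^{-n}Ls\rho.\tag{3.1}$$
Hence $\|x_{n+2}-x_{n+1}\|=s\|z_{n+1}-z_n\|\le2^{-n-1}s\rho$, which proves the claim.

Thus $x_n\to x\in C\cap B(p,\delta)$. By (3.1), $z_n\to z$ with $\|z-q\|\le2Ls\rho$. Since $d(z_n,Sx)\le L\|x_n-x\|$, we have $z\in Sx$. Moreover $x=(1-s)p+sz$, so (2.4) shows that $x\in F(S)$. Therefore
$$d(p+s(q-p),F(S))\le s\|q-z\|\le2L\rho s^2.$$
Letting $s\downarrow0$ and using (2.2), we obtain $q-p\in T_{F(S)}(p)$. □

**Corollary 3.2.** *Let $S:C\to CBC(C)$ be locally Lipschitz and satisfy $(D_k)$. Then $S(F(S))$ lies in the closed affine hull of $F(S)$. In particular, $S(F(S))=F(S)$ if $F(S)$ is an affine subspace, and a unique fixed point is an endpoint.*

*Proof.* The set $p+T_{F(S)}(p)$ lies in that closed affine hull. □

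The next theorem shows that (1.2) and (2.6) are the only restrictions on the values at fixed points.

**Theorem 3.3.** *Let $F\subset H$ be nonempty, closed and convex, and let $K:F\to CBC(H)$. The following are equivalent.*

(i) *$K$ extends to a locally Lipschitz type-one demicontractive-type mapping $S:H\to CBC(H)$ with $F(S)=F$.*

(ii) *$K$ extends to a nonexpansive type-one mapping $S:H\to CBC(H)$ with $F(S)=F$.*

(iii) *For all $p,y\in F$, we have $p\in Kp\subset p+T_F(p)$ and $\mathcal H(Kp,Ky)=\|p-y\|$.*

*Proof.* Clearly (ii) implies (i). Theorem 3.1 and (2.6) show that (i) implies (iii).

Assume (iii) and put $S=K\circ P_F$. Let $x\in H$ and $p=P_Fx$. Then $x-p\in N_F(p)$, so $\langle x-p,q-p\rangle\le0$ for every $q\in Kp=Sx$. Since $p\in Sx$, (2.1) gives $P_Sx=P_Fx$. Hence $F(S)=F$, and for all $x,y\in H$,
$$\|P_Sx-P_Sy\|=\|P_Fx-P_Fy\|=\mathcal H(Sx,Sy)\le\|x-y\|.\qquad\square$$

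The resulting bounds depend neither on $k$ nor on the Lipschitz constant.

**Theorem 3.4.** *Let $S:H\to CBC(H)$ be a locally Lipschitz type-one demicontractive-type mapping whose fixed point set $F$ is bounded.*

(i) *For every $p\in F$,*
$$\sup_{q\in Sp}\|q-p\|\le2\sup_{y\in F}\|y-p\|,\qquad \operatorname{diam}S(F)\le3\operatorname{diam}F.\tag{3.2}$$
*For every $F\in CBC(H)$, there is a nonexpansive type-one mapping with fixed point set $F$ for which both are equalities, for all $p\in F$.*

(ii) *If $F=B(0,1)$, then for every $p\in F$,*
$$Sp\subset M(p):=\overline{\operatorname{conv}}\bigcup_{\|w\|\le1}B\big(w,\,1-\langle w,p\rangle\big).$$
*There is a nonexpansive type-one mapping with fixed point set $B(0,1)$ for which equality holds at every $p\in F$.*

*Proof.* Let $p,y\in F$ and let $\xi\in N_F(y)$ be a unit vector. Theorem 3.1 gives $\sigma_{Sy}(\xi)=\langle y,\xi\rangle$. By (2.3) and (2.6),
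$$\langle q-y,\xi\rangle\le\|p-y\|\quad\text{for all }q\in Sp.\tag{3.3}$$

(i) Let $q\in Sp$ with $q\ne p$, and put $\xi=(q-p)/\|q-p\|$. By weak compactness, $\langle\cdot,\xi\rangle$ attains its maximum over $F$ at some point $y$. Then $\xi\in N_F(y)$, and (3.3) gives
$$\|q-p\|=\langle q-y,\xi\rangle+\langle y-p,\xi\rangle\le2\|y-p\|.$$
If $q\in Sp\setminus F$, take instead $y=P_Fq$ and $\xi=(q-y)/\|q-y\|$. Now (3.3) gives $d(q,F)\le\operatorname{diam}F$, and the second bound follows.

For sharpness, put $Kp=2F-p=p+2(F-p)$. This mapping satisfies Theorem 3.3(iii) and gives equality in the first bound. For $a,b\in F$, the set $K(F)$ contains $2a-b$ and $2b-a$, whose distance is $3\|a-b\|$. This gives equality in the second bound.

(ii) For $\|\xi\|=1$,
$$\sigma_{M(p)}(\xi)=\sup_{\|w\|\le1}\big(\langle w,\xi\rangle+1-\langle w,p\rangle\big)=1+\|\xi-p\|.$$
Taking $y=\xi$ in (3.3) gives $\sigma_{Sp}(\xi)\le\sigma_{M(p)}(\xi)$, so $Sp\subset M(p)$.

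It remains to check that $M$ satisfies Theorem 3.3(iii). The choice $w=0$ shows that $p\in M(p)$. Tangency is trivial if $\|p\|<1$. If $\|p\|=1$, it follows from $\sigma_{M(p)}(p)=1$, because $p+T_F(p)=\{q:\langle q,p\rangle\le1\}$. Finally,
$$\mathcal H(M(p),M(y))=\sup_{\|\xi\|=1}\big|\|\xi-p\|-\|\xi-y\|\big|=\|p-y\|,$$
the supremum being attained where a line through $p$ and $y$ meets the unit sphere. □

We do not have an explicit description like (ii) for a general set $F$. We turn next to mappings that need not be Lipschitz.

**Theorem 3.5.** *Let $S:C\to CBC(C)$ be a type-one demicontractive-type mapping, let $F=F(S)$ and let $p\in F$. Then (1.2) holds under each of the following assumptions.*

(a) *The graph of $S$ is weakly sequentially closed. This is the case if $\dim H<\infty$ and $S$ is upper semicontinuous.*

(b) *$Sp$ has an interior point in $H$.*

(c) *$d^2(x,F)=o(d(x,Sx))$ as $x\to p$ in $C$.*

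(d) *$P_S$ is nonexpansive.*

*In particular, (1.2) always holds if $\dim H=1$.*

*Proof.* For $q\in Sp$, write $\rho=\|q-p\|$ and $p_s=p+s(q-p)$, where $0<s<1$.

(a) Fix $\varepsilon>0$ and take $s$ with $\kappa s(\rho+\varepsilon)\le\varepsilon$. On the weakly compact convex set $D=C\cap B(p_s,s\varepsilon)$, define
$$\Phi x=(1-s)p+s\big(Sx\cap B(q,\varepsilon)\big)\subset D.$$
By (2.7), $d(q,Sx)\le\varepsilon$ for $x\in D$, so $\Phi$ has nonempty convex values. Its graph is bounded and weakly sequentially closed, and hence weakly compact by the Eberlein–Šmulian theorem.

Lemma 2.1 yields $x\in\Phi x$, and (2.4) gives $x\in F$. Thus $d(p_s,F)\le s\varepsilon$ for all small $s$. Since $\varepsilon$ is arbitrary, (2.2) applies.

(b) Suppose first that $B(q,\varepsilon)\subset Sp$ for some $\varepsilon>0$, and take $s$ with $\kappa s\rho\le\varepsilon$. For every unit vector $\xi$, (2.3) and (2.7) give
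$$\langle q,\xi\rangle+\varepsilon\le\sigma_{Sp}(\xi)\le\sigma_{Sp_s}(\xi)+\varepsilon.$$
Hence $q\in Sp_s$, and (2.4) gives $p_s\in F$. Thus the closed set $p+T_F(p)$ contains the interior of $Sp$, which is dense in $Sp$.

(c) By (2.8), $d(p_s,Sp_s)=O(s^2)$. Hence $d(p_s,F)=o(s)$, and (2.2) applies.

(d) Put $u=p_s$ and $y=P_Fu$, so that $\|y-p\|\le s\rho$. Apply Lemma 2.2 with $U=P_S$. Both $x_\gamma$ and $P_Sx_\gamma$ converge to $y$.

Since $x_\gamma-P_Sx_\gamma=\gamma(u-P_Sx_\gamma)$, (2.1) shows that $P_Sx_\gamma$ is also the point of $Sx_\gamma$ nearest to $u$. By (2.7) at $y$, passing to the limit gives $\|u-y\|=d(u,Sy)$. Thus $y=P_{Sy}u$.

Let $z=P_{Sy}q$. By (2.6), $\|q-z\|\le s\rho$. By (2.1), both $\langle u-y,p-y\rangle$ and $\langle u-y,z-y\rangle$ are nonpositive. Therefore
$$\|u-y\|^2=\langle u-y,\,(1-s)(p-y)+s(z-y)+s(q-z)\rangle\le s^2\rho\,\|u-y\|.$$
So $d(p_s,F)\le s^2\rho$, and (2.2) applies.

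Finally, if $\dim H=1$, then either $Sp=\{p\}$ or (b) holds. □

**Proposition 3.6.** *Let $S:C\to CBC(C)$ be of type-one and $\lambda$-hybrid with $\lambda>0$. Then $Sp=\{p\}$ for every $p\in F(S)$.*

*Proof.* Let $p\in F(S)$. Since $d(p,Sx)\le\mathcal H(Sx,Sp)$, the hybrid inequality gives
$$\mathcal H^2(Sx,Sp)\le(1-\lambda)\|x-p\|^2+\lambda d^2(x,Sp)\le\|x-p\|^2.\tag{3.4}$$
So $S$ is quasi-nonexpansive.

Let $q\in Sp$, $\rho=\|q-p\|$ and $0<s<1/2$. By (2.8) with $k=0$, we have $\|P_Sp_s-p\|\ge s\rho-2s^2\rho$. On the other hand $p_s\in Sp$, so the type-one condition and (3.4) give $\|P_Sp_s-p\|^2\le(1-\lambda)s^2\rho^2$. Hence $(1-2s)^2\rho^2\le(1-\lambda)\rho^2$. Letting $s\downarrow0$ gives $\rho=0$. □

The restriction $\lambda>0$ is needed. For $e\neq0$, the mapping $Sx=x+[0,e]$ is of type-one and is $\lambda$-hybrid for every $\lambda\le0$. All points are fixed, and none is an endpoint.

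We now show that the regularity assumptions in Theorems 3.1 and 3.5 are essential.

**Theorem 3.7.** *Let $\dim H\ge2$ and let $e$ be a unit vector. There is a type-one quasi-nonexpansive mapping $S:H\to CBC(H)$, whose values are segments or points, such that $I-S$ is demiclosed at zero and*
$$F(S)=\{0\},\qquad S0=[0,e].$$
*In addition, either one of the following can be arranged.*

(i) *$d(x,Sx)\ge\|x\|^2/2$ for $\|x\|\le1$.*

(ii) *If $\dim H=\infty$ and $\omega:[0,\infty)\to[0,\infty)$ is a given nondecreasing function with $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$, then for some $\delta_0>0$,*
$$\mathcal H(Sx,Sy)\le\omega(\|x-y\|)\quad\text{whenever }\|x-y\|\le\delta_0.$$

*Proof.* **Step 1: the construction.** Let $E=e^\perp$ and let $Q$ be the orthogonal projection onto $E$. We use two ingredients, to be chosen in Steps 3 and 4:

- a mapping $R$ from $E$ to its unit sphere such that $\|h+Rh\|\ge c>0$ for all $h\in E$;
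- a nondecreasing function $a$ with $0<a(\rho)\le\frac12\min\{\rho,1\}$ for $\rho>0$.

Put $G(t,h)=tR(h/t)$ for $t>0$ and $h\in E$. Write $\hat x=x/\|x\|$, and define unit vectors by $v(0)=e$ and
$$v(x)=\sqrt{1-a(\|x\|)^2}\;e-G\big(a(\|x\|),Q\hat x\big),\qquad x\ne0.$$
Since $2-2\sqrt{1-t^2}\le2t^2$ for $0\le t\le1$,
$$\|v(x)-e\|\le2a(\|x\|)\le\min\{\|x\|,1\},\qquad x\neq0.\tag{3.5}$$
Define
$$Sx=\big\{\max\{\tau,\|x\|\}\,v(x):0\le\tau\le1\big\}.\tag{3.6}$$
Then $S0=[0,e]$.

**Step 2: the common properties.** If $\|z\|\le\|y\|$, the function $t\mapsto\|z-tv(y)\|^2$ is increasing for $t\ge\|y\|$. So the point of $Sy$ nearest to $z$ is $\|y\|v(y)$. In particular, $P_Sy=\|y\|v(y)$. For $\|x\|\le\|y\|$, taking $z=P_Sx$ gives
$$\|P_Sx-P_Sy\|=d(P_Sx,Sy)\le\mathcal H(Sx,Sy).$$
Thus $S$ is of type-one.

Let $\rho=\|x\|>0$. Then
$$d(x,Sx)=\rho\|\hat x-v(x)\|\ge\rho\,\|Q\hat x+G(a(\rho),Q\hat x)\|\ge c\rho\,a(\rho).\tag{3.7}$$
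Hence $F(S)=\{0\}$. Moreover, $d(x_n,Sx_n)\to0$ forces $x_n\to0$, so $I-S$ is demiclosed at zero.

To estimate $\mathcal H(Sx,S0)$, pair $\tau e$ with $\max\{\tau,\rho\}v(x)$ for $0\le\tau\le1$. If $\tau\ge\rho$, their distance is $\tau\|v(x)-e\|\le\rho$. If $\tau\le\rho$, convexity of the norm and (3.5) give
$$\|\rho v(x)-\tau e\|\le\max\{\rho,\ \rho\|v(x)-e\|\}=\rho.$$
Thus $S$ is quasi-nonexpansive.

**Step 3: proof of (i).** Let $Rh=h/\|h\|$ for $h\ne0$, and let $R0$ be any unit vector of $E$. Then $c=1$ is admissible. With $a(\rho)=\frac12\min\{\rho,1\}$, (3.7) gives (i).

**Step 4: the choices for (ii).** Compose the metric projection onto the unit ball of $E$ with the retraction of Lemma 2.3. This gives an $L$-Lipschitz retraction $R$ of $E$ onto its unit sphere. Since
$$2=\|Rh-R(-Rh)\|\le L\|h+Rh\|,$$
we may take $c=2/L$.

For $\rho>0$, define
$$\eta(\rho)=\sup\{t\in(0,1]:\omega(\tau)\ge4L\tau/\rho\text{ for all }0<\tau<t\},$$
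$$b(\rho)=\min\Big\{\frac12,\ \frac18\,\omega\Big(\frac{\eta(\rho)}2\Big)\Big\},\qquad a(\rho)=\int_0^{\min\{\rho,1\}}b(t)\,dt.$$
The functions $\eta$ and $b$ are positive and nondecreasing. So $a$ is as required in Step 1. It is also $1$-Lipschitz, constant on $[1,\infty)$, and bounded above by $b$. We have
$$\min\{4a(\rho),\ 2L\delta/\rho\}\le\tfrac12\,\omega(\delta)\quad\text{for all }\rho,\delta>0.\tag{3.8}$$
Indeed, the second entry satisfies this bound if $\delta<\eta(\rho)$, and the first does otherwise.

**Step 5: the modulus of continuity.** The mapping $G$ is $L$-Lipschitz in $h$. For $0<t\le t'$, the projections of $h/t$ and $h/t'$ onto the unit ball are at distance
$$\min\{1,\|h\|/t\}-\min\{1,\|h\|/t'\}\le1-t/t'.$$
Hence
$$\|G(t,h)-G(t',h)\|\le(t'-t)+tL(1-t/t')\le(1+L)(t'-t).$$

Let $x\ne y$, $0<\|x\|\le\|y\|=\rho$ and $\delta=\|x-y\|$. Then $\|\hat x-\hat y\|\le2\delta/\rho$. Since $\sqrt{1-t^2}$ is $1$-Lipschitz on $[0,1/2]$,
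$$\|v(x)-v(y)\|\le(2+L)\big(a(\rho)-a(\|x\|)\big)+2L\delta/\rho.\tag{3.9}$$
By (3.5), we also have $\|v(x)-v(y)\|\le4a(\rho)$. Pairing the points with the same parameter in (3.6) gives
$$\mathcal H(Sx,Sy)\le\delta+\max\{1,\|x\|\}\,\|v(x)-v(y)\|.$$

If $\|x\|\ge1$, the first term on the right of (3.9) vanishes, so $\mathcal H(Sx,Sy)\le(1+2L)\delta$. If $\|x\|\le1$, then
$$\mathcal H(Sx,Sy)\le(3+L)\delta+\min\{4a(\rho),\ 2L\delta/\rho\}.$$
The case $x=0$ is covered by quasi-nonexpansiveness. By (3.8), in all cases
$$\mathcal H(Sx,Sy)\le(3+2L)\delta+\tfrac12\,\omega(\delta).$$
The right side is at most $\omega(\delta)$ for all sufficiently small $\delta$. □

**Remark 3.8.** Part (i) shows that $o$ cannot be replaced by $O$ in Theorem 3.5(c).

Part (ii) leaves no gap with Theorem 3.1. Suppose that $S$ has a nondecreasing modulus of continuity $\omega$ at small distances, with $\liminf_{\tau\downarrow0}\omega(\tau)/\tau<\infty$. Subdividing $[x,y]$ gives $\mathcal H(Sx,Sy)\le\lceil\|x-y\|/\tau\rceil\,\omega(\tau)$ for small $\tau$, so $S$ is Lipschitz. Thus, in infinite dimensions, a modulus forces tangency for this class exactly when it forces the Lipschitz condition.

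**Example 3.9.** (a) *Convexity of the values is needed.* On $\mathbb R$, let $Ux=x-P_{[-1/3,1/3]}x$ and $Sx=\{Ux,Ux+1\}$. Then $P_Sx=\{Ux\}$ and $\mathcal H(Sx,Sy)=|Ux-Uy|$. So $S$ is nonexpansive and of type-one. However, $F(S)=\{0\}$ and $S0=\{0,1\}$.

(b) *Nonexpansiveness alone does not give tangency.* On $\mathbb R^2$, let
$$S(x_1,x_2)=\{(x_1+\tau,\tau):0\le\tau\le1\}.$$
This mapping is nonexpansive, $F(S)=\mathbb R\times\{0\}$, and (1.2) fails. On $\ell_2$, let $Sx=Ax+[0,e_1]$, where $A$ is the right shift. This mapping is nonexpansive, and its unique fixed point $0$ is not an endpoint.

(c) *The endpoint condition does not imply the type-one condition.* The contraction $Sx=B(0,\|x\|/2)$ has the unique fixed point $0$, which is an endpoint. It is not of type-one, since $Sx=S(-x)$ while $P_Sx=x/2$.

By Corollary 3.2 and (c), among locally Lipschitz convex-valued demicontractive-type mappings with a unique fixed point, the type-one condition is strictly *stronger* than the endpoint condition.

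## 4. Application to the viscosity iterative method

One might hope that a different hypothesis would make (1.1) converge without forcing tangency. For locally Lipschitz convex-valued mappings, this is impossible.

Fix $\beta\in(0,1)$ and $\gamma_n\in(0,1)$ with $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Let $S:H\to CBC(H)$ have a fixed point. By *consistent data* we mean a closed convex set $C$, an $\alpha$-inverse strongly monotone mapping $f$, a step $\mu\in(0,2\alpha)$, a contraction $g:H\to H$ and a point $x_1\in H$, such that
$$\Omega=F(S)\cap VI(C,f)\ne\emptyset.$$
We call $S$ *$\beta$-admissible* if, for all consistent data, the sequence (1.1) converges strongly to a point of $\Omega$.

The new statement in the next theorem is (i). Part (ii) is the standard viscosity argument (see [11, 13]), which we include in order to obtain an equivalence.

**Theorem 4.1.** *Let $S:H\to CBC(H)$ have a fixed point.*

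(i) *If $S$ is $\beta$-admissible, then it satisfies $(D_\beta)$. If $S$ is also locally Lipschitz, then (1.2) holds at every fixed point.*

(ii) *If $S$ satisfies $(D_k)$ for some $k<\beta$ and $I-S$ is demiclosed at zero, then $S$ is $\beta$-admissible.*

*Proof.* For $x\in H$, $p\in F(S)$ and $u=\beta x+(1-\beta)P_Sx$, we have
$$\|u-p\|^2=\|x-p\|^2+(1-\beta)\big(\|P_Sx-p\|^2-\|x-p\|^2-\beta\,d^2(x,Sx)\big).\tag{4.1}$$

(i) Suppose that $(D_\beta)$ fails for some pair $x,p$. Then $x\notin F(S)$, and $\|u-p\|>\|x-p\|$ by (4.1). Define
$$Ah=\frac{\langle h,u-p\rangle}{\|u-p\|^2}\,(x-p),\qquad fy=(I-A)(y-p).$$
Then $c:=\|A\|<1$, and for every $h\in H$,
$$(1+c)\langle h-Ah,h\rangle-\|h-Ah\|^2=c\|h\|^2+(1-c)\langle Ah,h\rangle-\|Ah\|^2\ge0.$$
So $f$ is $\alpha$-inverse strongly monotone with $\alpha=1/(1+c)>1/2$.

Take $C=H$, $\mu=1$, $g\equiv x$ and $x_1=x$. These data are consistent, with $\Omega=\{p\}$. Since $(I-f)u=p+A(u-p)=x$, induction gives $w_n=x$, $u_n=u$ and $x_{n+1}=x$ for all $n$. This contradicts admissibility. Hence $(D_\beta)$ holds, and Theorem 3.1 gives the second assertion.

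(ii) By Lemmas 2.5 and 2.6, $\Omega$ is closed and convex. Let $z$ be the fixed point of $P_\Omega\circ g$, and let $\theta\in(0,1)$ be a Lipschitz constant of $g$. By (4.1) and Lemma 2.5,
$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2-\varepsilon_n,$$
where
$$\varepsilon_n=(1-\beta)(\beta-k)\,d^2(w_n,Sw_n)+\nu\|u_n-Vu_n\|^2.$$
Write
$$w_n-z=\big[\gamma_n(g(x_n)-g(z))+(1-\gamma_n)(x_n-z)\big]+\gamma_n(g(z)-z).$$
The bracket has norm at most $(1-(1-\theta)\gamma_n)\|x_n-z\|$. By induction, $\{x_n\}$ and $\{w_n\}$ are bounded. With $a_n=\|x_n-z\|^2$, the inequality $\|h+h'\|^2\le\|h\|^2+2\langle h',h+h'\rangle$ gives
$$a_{n+1}\le(1-(1-\theta)\gamma_n)a_n+2\gamma_n\langle g(z)-z,w_n-z\rangle-\varepsilon_n.\tag{4.2}$$

Suppose that $\liminf_j(a_{n_j+1}-a_{n_j})\ge0$. Then (4.2) gives $\varepsilon_{n_j}\to0$, and hence also $u_{n_j}-w_{n_j}\to0$. By the demiclosedness of $I-S$ and $I-V$, every weak cluster point of $\{w_{n_j}\}$ lies in $\Omega$. By (2.1),
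$$\limsup_j\,\langle g(z)-z,w_{n_j}-z\rangle\le0.$$
Lemma 2.4 now yields $x_n\to z$. □

**Corollary 4.2.** *Let $S:H\to CBC(H)$ be nonexpansive, with compact values and a unique fixed point $p$. For each $\beta\in(0,1)$, $S$ is $\beta$-admissible if and only if $Sp=\{p\}$.*

*Proof.* Necessity follows from Theorem 4.1(i). If $Sp=\{p\}$, then $\|P_Sx-p\|\le\mathcal H(Sx,Sp)\le\|x-p\|$, which is $(D_0)$. For a compact-valued nonexpansive mapping of a Hilbert space, $I-S$ is demiclosed at zero [10]. So Theorem 4.1(ii) applies. □

**Remark 4.3.** By Theorem 4.1(i), the nonexpansive mappings of Example 3.9(b) are not $\beta$-admissible for any $\beta$. Corollary 3.3 of [13] is stated for quasi-nonexpansive mappings with neither a type-one nor an endpoint assumption. With its selections taken from $S_iw_n$, as in (1.1), it therefore needs an additional hypothesis, even in the plane.
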